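\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mdp}{\mathcal M}
\newcommand{\dra}{\mathcal A}
\newcommand{\rma}{\mathcal R}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\prob}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\JA}{\mathcal J^{\mdp}_{\dra}}
\newcommand{\JR}{\mathcal J^{\mdp}_{\rma^{\mathrm{avg}}}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Tail}{Tail}

\title{A Short Proof that $\omega$-Regular Objectives Admit an\\
Optimality-Preserving Translation to Average Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

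\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning task can be described by rewards or by an $\omega$-regular property, such as a formula of linear temporal logic (LTL). Le, Wagner, Witzman, Rabinovich and Ong proved that the second kind of description reduces to the first: without knowing the transition probabilities, one can build a finite reward machine whose limit-average optimal policies maximise the probability of the property. We give a simpler, self-contained proof of their theorem, including its guarantee for approximately optimal policies. Their machine reconstructs the transition graph and analyses its end components. Ours stores no edges and searches no graph. It pays $1$ when the states seen since the last new state satisfy the acceptance condition and only one action has ever been played in each of them.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent improves its behaviour by interacting with an environment whose dynamics it does not know. Most algorithms expect the task to be given by numerical rewards. Many tasks, however, are more easily stated as properties of the whole run, for example ``return to the charger infinitely often and never collide''. Linear Temporal Logic (LTL) and the larger class of $\omega$-regular languages express such properties, and the agent's goal is then to satisfy them with the greatest possible probability.

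It is natural to ask for rewards that encode such a goal faithfully, whatever the dynamics turn out to be. Alur, Bansal, Bastani and Jothimurugan~\cite{Alur} call this an \emph{optimality-preserving} translation. They ruled it out for discounted rewards and asked whether it exists for limit-average rewards. Le, Wagner, Witzman, Rabinovich and Ong~\cite{Le} showed that it does, if the rewards are issued by a machine with finite memory.

Their machine records every transition observed so far. For each graph that might be observed, it fixes a covering family of accepting end components with one action per state, orders the family to resolve overlaps, and uses a flag to track whether the agent obeys the prescribed actions. The proof must show that these components exist, and then relate the components of the observed graph to those of the true graph.

In this note we avoid reconstructing the graph. If an agent never changes its action in the states that it visits infinitely often, then almost surely it cannot leave that set of states after entering it. Entering the set means visiting a new state. The set therefore consists of exactly \emph{the states seen since the last new state}, which are easy to remember.

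\subsection*{Contributions}
We reprove the main theorem of~\cite[Sec.~5]{Le} for arbitrary finite Markov decision processes, with neither the transition probabilities nor their support known.
\begin{enumerate}[noitemsep]
\item We give a reward machine that keeps just two sets besides the automaton state. It prescribes no actions, so it needs no end components, covering families, tie-breaking or flag. For a fixed automaton and action set, the number of bits it stores is linear in the number of states, where that of~\cite{Le} is quadratic.
\item We prove it correct (Theorem~\ref{thm:main}) through an exact formula for the average reward of every policy. The only fact about MDPs that we need is that runs are almost surely fair, and we include its short proof.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:warmup} proves the observation above, and Section~\ref{sec:main} derives the theorem from it. Section~\ref{sec:related} discusses earlier work and says which ideas are taken from it.

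\section{Background}\label{sec:background}

We use the definitions of~\cite{Le}. A \emph{Markov decision process} (MDP) $\mdp=(S,A,s_0,P)$ has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and a probability distribution $P(s,a,\cdot)$ on $S$ for each $s$ and $a$. A \emph{run} is a sequence $\rho=s_0a_0s_1a_1\cdots$. A \emph{policy} $\pi$ assigns a distribution over actions to each finite history $s_0a_0\cdots s_t$. We write $\prob_\pi$ and $\ex_\pi$ for probability and expectation over the runs it generates.

\paragraph{$\omega$-Regular Objectives.}
Transitions carry labels, given by a function $\lambda:S\times A\times S\to 2^{\AP}$ for a finite set $\AP$ of propositions. The objective is a \emph{deterministic Rabin automaton} (DRA) $\dra=(Q,2^{\AP},q_0,\delta,F)$, with finite state set $Q$, transition function $\delta:Q\times 2^{\AP}\to Q$, and a set $F$ of pairs $(G,B)$ of subsets of $Q$. A run drives the automaton through the states $q_{t+1}=\delta(q_t,\lambda(s_t,a_t,s_{t+1}))$. The run is \emph{accepted} if, for some $(G,B)\in F$, these states lie in $G$ infinitely often and in $B$ only finitely often. All $\omega$-regular languages, and hence all LTL formulas, can be presented in this way (see~\cite{BK}). The value of a policy is
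\[
\JA(\pi):=\prob_\pi[\rho\text{ is accepted}].
\]

\paragraph{Reward Machines.}
A \emph{reward machine}~\cite{Icarte} $\rma=(U,u_0,\delta_u,\delta_r)$ consists of a finite set $U$, an initial state $u_0\in U$, an update function $\delta_u:U\times(S\times A\times S)\to U$ and a reward function $\delta_r:U\times(S\times A\times S)\to\mathbb R$. As in~\cite{Le}, both functions read the whole transition $e_t=(s_t,a_t,s_{t+1})$. At step $t$ the machine pays $r_t=\delta_r(u_t,e_t)$ and moves to $u_{t+1}=\delta_u(u_t,e_t)$. The \emph{limit-average reward} of a policy is
\[
\JR(\pi):=\liminf_{n\to\infty}\ \ex_\pi\Big[\frac1n\sum_{t=0}^{n-1}r_t\Big].
\]

\paragraph{Optimality-Preserving Specification Translations.}
The machine has to be built without access to $P$.

\begin{definition}[\cite{Alur,Le}]
An \emph{optimality-preserving translation} computes from $(S,A,\lambda,\dra)$ a reward machine $\rma$ such that, in every MDP $\mdp=(S,A,s_0,P)$, each maximiser of $\JR$ is a maximiser of $\JA$.
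\end{definition}

\paragraph{Product MDP and Fair Runs.}
Let $V:=S\times Q$. From now on we write a run as $\rho=v_0a_0v_1a_1\cdots$ with $v_t=(s_t,q_t)$, and ``state'' means an element of $V$. Since $q_t$ is determined by the history, policies may depend on $v_t$. The \emph{$a$-successors} of $(s,q)$ are the states $(s',\delta(q,\lambda(s,a,s')))$ with $P(s,a,s')>0$.

Let $\Inf(\rho)\subseteq V$ be the set of states that occur infinitely often in $\rho$. Call $T\subseteq V$ \emph{accepting} if, for some $(G,B)\in F$, it meets $S\times G$ and is disjoint from $S\times B$. Then $\rho$ is accepted if and only if $\Inf(\rho)$ is accepting.

\begin{definition}
A run $\rho$ is \emph{fair} if
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,noitemsep,topsep=2pt]
\item $v_{t+1}$ is an $a_t$-successor of $v_t$ for every $t$, and
\item whenever a pair $(v,a)$ occurs infinitely often in $\rho$, all $a$-successors of $v$ lie in $\Inf(\rho)$.
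\end{enumerate}
\end{definition}

The following fact is standard~\cite{dA}. Appendix~\ref{app:fair} recalls the proof.

\begin{lemma}\label{lem:fair}
Under every policy, almost every run is fair.
\end{lemma}

\section{Warm-Up: Recognising the Recurrent States}\label{sec:warmup}

Acceptance depends on $\Inf(\rho)$, so we would like to identify this set in the limit using finite memory. Call a time $t$ a \emph{discovery} if $v_t\notin\{v_0,\dots,v_{t-1}\}$. Time $0$ is a discovery and $V$ is finite, so every run has a last discovery $\tau$. Put
\[
\Tail(\rho):=\{v_t\mid t\ge\tau\}.
\]
Clearly $\Inf(\rho)\subseteq\Tail(\rho)$. An agent that changes its action can make the inclusion strict.

\begin{example}\label{ex:running}
We borrow a two-state example from~\cite[Sec.~4.1]{Le}. In the initial state $x$, action $a$ leads to $y$ and action $b$ stays in $x$. Every action leads from $y$ back to $x$. The objective is to visit $y$ infinitely often. The run $\rho=xa\,ya\,(xb)^\omega$ has $\Tail(\rho)=\{x,y\}$ but $\Inf(\rho)=\{x\}$.
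\end{example}

On fair runs, a change of action is the only thing that can go wrong.

\begin{definition}
A run $\rho$ is \emph{steady} if, for each $v\in\Inf(\rho)$, it plays the same action at all visits to $v$, including the first.
\end{definition}

\begin{lemma}\label{lem:tail}
If $\rho$ is fair and steady, then $\Tail(\rho)=\Inf(\rho)$.
\end{lemma}

\begin{proof}
Suppose $v_t\in\Inf(\rho)$. By steadiness the pair $(v_t,a_t)$ occurs infinitely often, so $v_{t+1}\in\Inf(\rho)$ by fairness. Thus the run never leaves $\Inf(\rho)$ once it is there. The first time it is there is a discovery, hence at most $\tau$. So $\Tail(\rho)\subseteq\Inf(\rho)$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Le et al.~\cite{Le}]\label{thm:main}
The $\omega$-regular objectives admit an optimality-preserving translation to limit-average reward machines. Moreover, under this translation and for every $\epsilon\ge0$, each policy that is $\epsilon$-optimal for $\JR$ is $\epsilon$-optimal for $\JA$.
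\end{theorem}

\subsection{Reward Machine}

The states of $\rma$ are the triples $(q,X,W)$ with $q\in Q$, $X\subseteq V\times A$ and $W\subseteq V$. Here $q$ is the current state of the DRA, $X$ holds the state-action pairs played so far, and $W$ holds the states seen from the latest discovery on. Write $X(v):=\{a\mid (v,a)\in X\}$. The machine starts in $(q_0,\emptyset,\emptyset)$. With $v:=(s,q)$ and $q':=\delta(q,\lambda(s,a,s'))$, we set
\begin{align*}
\delta_u\big((q,X,W),(s,a,s')\big)&:=
\begin{cases}
\big(q',\,X\cup\{(v,a)\},\,\{v\}\big)&\text{if }X(v)=\emptyset,\\
\big(q',\,X\cup\{(v,a)\},\,W\cup\{v\}\big)&\text{otherwise,}
\end{cases}\\[2pt]
\delta_r\big((q,X,W),(s,a,s')\big)&:=
\begin{cases}
1&\text{if $W$ is accepting and $|X(w)|=1$ for all $w\in W$,}\\
0&\text{otherwise.}
\end{cases}
\end{align*}
This machine is finite and computable from $(S,A,\lambda,\dra)$.

\begin{example}
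In Example~\ref{ex:running}, the run $(xa\,ya)^\omega$ eventually earns $1$ at every step. The rejected run $xa\,ya\,(xb)^\omega$ ends with the same $W=\{x,y\}$, but it eventually earns $0$ because $X(x)=\{a,b\}$. For the same reason the accepted run $xb\,(xa\,ya)^\omega$ earns $0$. This is harmless, since the agent could have played $a$ from the start.
\end{example}

\subsection{Correctness}

Fix any MDP $\mdp=(S,A,s_0,P)$. We first compute the average reward of a policy, and then show that insisting on steadiness costs nothing.

\begin{lemma}\label{lem:value}
Every policy $\pi$ satisfies $\JR(\pi)=\prob_\pi[\rho\text{ is accepted and steady}]$.
\end{lemma}

\begin{proof}
Let $\rho$ be a fair run. The set $X$ only grows, and so does $W$ after the last discovery. Hence, from some step on,
\[
X=\{(v_t,a_t)\mid t\ge0\}\qquad\text{and}\qquad W=\Tail(\rho),
\]
and the reward is constant. If $\rho$ is not steady, then $|X(w)|\ge2$ for some $w\in\Inf(\rho)\subseteq W$, so the constant is $0$. If $\rho$ is steady, then $W=\Inf(\rho)$ by Lemma~\ref{lem:tail}. In that case $|X(w)|=1$ for all $w\in W$, so the constant is $1$ exactly when $\rho$ is accepted. The claim follows from Lemma~\ref{lem:fair} and bounded convergence.
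\end{proof}

\begin{lemma}\label{lem:switch}
For each policy $\pi$ there is a policy $\pi'$ with $\prob_{\pi'}[\rho\text{ is accepted and steady}]\ge\JA(\pi)$.
\end{lemma}

\begin{proof}
Call $T\subseteq V$ a \emph{target} if $T=\Inf(\rho)$ for some fair accepted run $\rho$. We claim that each target has a map $\sigma_T:T\to A$ with the following property:
\begin{quote}
$(*)$\enspace A fair run that is in $T$ at some time, and from then on plays $\sigma_T$ whenever it is in $T$, stays in $T$ and is accepted.
\end{quote}
Take a fair accepted run $\rho$ with $\Inf(\rho)=T$, a pair $(G,B)\in F$ witnessing that $T$ is accepting, and a state $g\in T\cap(S\times G)$. Fix a suffix of $\rho$ all of whose state-action pairs occur infinitely often. For $v\in T$, choose a shortest segment of this suffix that leads from $v$ to $g$ in at least one step. Let $d(v)$ be its length and $\sigma_T(v)$ its first action. Since $\rho$ is fair, all $\sigma_T(v)$-successors of $v$ lie in $T$. One of them, the second state $v^+$ of the segment, satisfies $v^+=g$ or $d(v^+)<d(v)$.

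A run $\rho'$ as in $(*)$ therefore stays in $T$, by (F1). Choose $v\in\Inf(\rho')$ with $d(v)$ minimal. By (F2) we have $v^+\in\Inf(\rho')$, so $v^+=g$. Thus $g\in\Inf(\rho')\subseteq T$, and $(G,B)$ witnesses that $\rho'$ is accepted. This proves $(*)$.

Now let $\pi'$ follow $\pi$ until the current state first belongs to some target. At that moment it picks, by a fixed rule, one target $T$ containing this state, and afterwards it plays $\sigma_T$ in $T$ and arbitrarily elsewhere. Almost every run of $\pi'$ that reaches a target stays in the chosen $T$ and is accepted, by $(*)$ and Lemma~\ref{lem:fair}. Such a run is also steady, because \emph{no state of $T$ was visited before the switch}. Finally, every fair accepted run $\rho$ reaches a target, namely $\Inf(\rho)$, and the two policies agree until a target is reached. Hence
\begin{align*}
\JA(\pi)&\le\prob_\pi[\rho\text{ reaches a target}]\\
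&=\prob_{\pi'}[\rho\text{ reaches a target}]
\le\prob_{\pi'}[\rho\text{ is accepted and steady}].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:value} gives $\JR\le\JA$ for every policy. Together with Lemma~\ref{lem:switch}, it shows that the two functions have the same supremum $J^*$. So if $\JR(\pi)\ge J^*-\epsilon$, then $\JA(\pi)\ge\JR(\pi)\ge J^*-\epsilon$. The case $\epsilon=0$ is optimality preservation.
\end{proof}

\paragraph{Remarks.}
The targets and the policy $\pi'$ depend on $P$, but they appear only in the analysis and not in the machine. The theorem is not vacuous: $\JR$ is the average reward of a finite MDP on $S\times U$, and every finite MDP has an average-optimal policy~\cite[Ch.~9]{Puterman}.

The machine has $|Q|\cdot2^{|S||Q|(|A|+1)}$ states, which is $2^{O(|S|)}$ for fixed $A$ and $\dra$. Among machines that have rewards in $[0,1]$ and preserve the optimal value, as both ours and that of~\cite{Le} do, this is best possible up to the constant in the exponent (Appendix~\ref{app:size}).

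\section{Related Work and Conclusion}\label{sec:related}

Theorem~\ref{thm:main} is due to Le et al.~\cite{Le}, and theirs is the only earlier proof that we know. We keep their overall plan: bound the reward by the acceptance probability, then match any policy by one that switches to a fixed choice of actions. The idea of a memory that grows along the run, with a reset whenever something new is seen, is also theirs. What we add is the steadiness test, together with Lemma~\ref{lem:tail}. Because any steady choice of actions is allowed, the machine need not find a good choice itself, and nothing has to be proved about partially observed graphs or overlapping components.

The ingredients of Lemma~\ref{lem:switch} are classical in probabilistic model checking. Our targets are state sets of accepting end components in the sense of de~Alfaro~\cite{dA,BK}, although we use none of that theory. Moving along shortest paths to a good state is the usual reason why Rabin objectives need no memory; see~\cite{CdAH} for the more general case of stochastic games. Here it replaces the induction in~\cite[App.~B]{Le} that extracts a component with one action per state.

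For unknown Markov chains, Daca et al.~\cite{Daca} and Esparza et al.~\cite{Esparza} identify the recurrent states in the limit through \emph{candidates}, which are bottom strongly connected components of the graph traced by the run. Our set $W$ serves the same purpose without storing that graph.

Other approaches give different guarantees. The reduction of Hahn et al.~\cite{Hahn} has a parameter whose correct choice depends on the transition probabilities. Kazemi et al.~\cite{Kazemi} translate absolute liveness specifications to average rewards in weakly communicating MDPs. Palasamudram et al.~\cite{Pala} and Chang and Bansal~\cite{Chang} design algorithms that learn reachability objectives in the limit, the latter for MDPs without non-terminal end components.

\paragraph{Conclusion.}
To turn an $\omega$-regular objective into a limit-average reward, it is enough to remember which actions were played in which states and which states have been seen since the last new one. The learning-in-the-limit result of~\cite[Sec.~6]{Le} uses the translation as a black box, so it applies to this machine unchanged.

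\paragraph{Limitations.}
Like~\cite{Le}, we treat finite, fully observable MDPs, and our machine has exponentially many states. Some policies that are optimal for the automaton are not optimal for the reward, which the definition permits. A change of action in a recurrent state is never forgiven within a run, so a learner needs a simulator that can be reset, as in~\cite{Alur}. We make no claim about the speed of learning.

\appendix

\section{Supplementary Materials for Section~\ref{sec:background}}\label{app:fair}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
At each step, (F1) fails with probability $0$. For (F2), fix a pair $(v,a)$, an $a$-successor $w$ of $v$, and a time $n$. Whenever $a$ is played in $v$, the next state is $w$ with the same probability $p>0$, regardless of the history. So the probability that $(v,a)$ occurs at least $k$ times after time $n$, with none of the first $k$ occurrences followed by $w$, is at most $(1-p)^k$. Letting $k\to\infty$, the event that $(v,a)$ occurs infinitely often while $w$ never occurs after time $n$ has probability $0$. The failure of (F2) is the countable union of these events over all $v,a,w,n$.
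\end{proof}

\section{Supplementary Materials for Section~\ref{sec:main}}\label{app:size}

This appendix justifies the remark on size. It is not used in the proof of Theorem~\ref{thm:main}. There is a single action, and hence a single policy, so we write runs as sequences over $S$.

\begin{proposition}
Let $S=\{0,\dots,n\}$, $s_0=0$ and $|A|=1$, and let the objective be to visit $0$ infinitely often, which a two-state DRA expresses. If a reward machine has rewards in $[0,1]$ and satisfies $\JR=\JA$ for every $P$, then it has at least $2^n$ states.
\end{proposition}

\begin{proof}
For $u\in U$ and $j\ne0$, let $f(u,j)$ be the average reward that the machine pays on the run $0\,j^\omega$ when started in $u$. This limit exists because the rewards are eventually periodic.

Let $0\in C\subseteq S$, and consider the MDP that always moves to a uniformly random element of $C$. Here $\JR=\JA=1$. The pairs $(s_t,u_t)$ form a finite Markov chain. Choose a reachable recurrent class of this chain. Each transition of the class has positive expected long-run frequency, so each must pay $1$. The class contains a pair $(0,u_C)$, reached by a finite run $h$ within $C$.

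If $j\in C\setminus\{0\}$, then reading $0\,j^\omega$ from $u_C$ stays in the class, so $f(u_C,j)=1$. If $j\notin C$, consider instead the MDP in which $j$ is absorbing and every other element of $S$ moves uniformly to $C\cup\{j\}$. Now $\JR=\JA=0$, rewards are nonnegative, and the run $h\,j^\omega$ has positive probability. So $f(u_C,j)=0$. Thus $u_C$ determines $C$, and there are $2^n$ choices of $C$.
\end{proof}

\end{document}
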